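# Causal Inference without Faithfulness or IID: Exact Conditions for Categorical Data When Sampling Is Closed under Post-Processing

Claude

*Autonomous unpublished manuscript*

Lin (2019) showed that, for IID categorical data, the best achievable of nine modes of convergence requires us to infer causal structure as if Faithfulness were true. This article determines how far the IID assumption can be relaxed. It treats a fixed finite set of categorical variables under any sampling assumption that admits IID data and survives discarding observations and adding independent noise. Lin's best mode is achievable if and only if the weak law of large numbers holds uniformly. Convergence in every faithful state is achievable if and only if the joint distribution can be estimated at a rate fixed in advance. In that case it is also required by an achievable weakening of Lin's mode.

## 1. Introduction

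Causal inference from nonexperimental data usually rests on two assumptions. Faithfulness says that every conditional independence in the population is entailed by the causal structure (Spirtes, Glymour, and Scheines 1993). IID says that the observations are independent draws from that population. Lin (2019) and Lin and Zhang (2020) showed how to do without the first. A method that achieves their best achievable mode of convergence has to succeed in every faithful state, so the standard practice needs no belief in Faithfulness.

Their argument keeps the second assumption. Yet subjects influence one another, instruments drift, and recruitment is biased. What must we know about the sampling for the argument to go through?

I answer this question for categorical variables and for every sampling assumption that is closed under two simple kinds of post-processing. The answer is a pair of necessary and sufficient conditions, and it includes Lin's main theorem as the IID case. The main work lies in necessity. It turns out that, if any method at all can follow the standard practice, then one particular estimator of the joint distribution must converge at a rate that can be written down in advance.

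I begin with an example (sec. 2) and earlier work (sec. 3). The main theorem is stated in section 4, with definitions and proof in sections 5 and 6. Section 7 applies it and records its limits.

## 2. The Problem Illustrated

Take two binary variables, and ask whether they are causally connected. Let $P_z$ give chance $1/4+z$ to each of $(0,0)$ and $(1,1)$, and chance $1/4-z$ to the other two outcomes. Suppose that there is no connection and the population follows $P_0$. Our observations are independent, but the $t$-th is drawn from $P_{z_t}$, where the bias $z_t$ wears off with time. Compare three things we might know.

> **Case 1.** The bias is at most $1/t$. Then the observed frequencies have known error bounds, and we can reason as in the IID case.
>
> **Case 2.** The bias is at most $c/t$ for some unknown $c$. Now no sample size is safe. But a method that ignores associations smaller than $n^{-1/4}$ at sample size $n$ is right in the limit.
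>
> **Case 3.** The bias tends to zero. The observed frequencies still converge to the truth. But the bias can rest at a small constant until the method, which must detect such an association in IID data, announces a connection. The bias can then drop to a smaller constant and repeat the trick.

So it can be impossible to learn the causal structure even when the joint distribution is learnable and Faithfulness is true. I will show that these three cases exemplify a general division.

## 3. The Old Solutions

For IID categorical data, Lin (2019, theorem 2) shows that a method can converge to the truth almost everywhere, on a maximal domain, and with adherent local uniformity. This is his *starred mode*. He also shows that every method achieving it converges in all faithful states. Lin and Zhang (2020) give the full proof and determine in which states convergence is required, forbidden, or optional.

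Related later work varies the kinds of variables while keeping IID sampling. Boeken, Forré, and Mooij (2026) prove that Faithfulness is typical in nonparametric models and obtain consistency under regularity conditions. Boeken et al. (2026) and Sutherland (2026) prove limits on testing conditional independence with continuous variables.

Dependent data have their own literature. Nobel (2006) and Ryabko (2019) study which hypotheses about stationary ergodic processes are testable, a question that Dembo and Peres (1994) treated for IID data. Kojevnikov and Song (2023) prove impossibility results for clustered data.

One could extend Lin's theorem by choosing a model of dependence and substituting its law of large numbers into the proof. That would give a sufficient condition only. If we are to achieve the best we can, we need to know what *no* method can do, including methods that detect and exploit patterns of dependence. I know of no earlier result that settles this for Lin's modes of convergence.

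## 4. A New Approach

Instead of choosing a model of dependence, let a **sampling assumption** be any assignment, to each population distribution $P$, of a set $\mathcal S_P$ of laws for the data stream $X_1,X_2,\dots$. Each $X_t$ records the values of all variables in one instance of the causal system. The laws in $\mathcal S_P$ are **admissible** for $P$, and I always require that the IID law $P^\infty$ be among them. The assumption is **closed under post-processing** if the following hold whenever the law of $(X_t)$ is admissible for $P$.

> **(Discarding)** For any fixed times $t_1<t_2<\cdots$, the law of $X_{t_1},X_{t_2},\dots$ is admissible for $P$.
>
> **(Noise)** If each observation is passed independently through one stochastic matrix $K$ on the set of joint values, the resulting law is admissible for the transformed distribution $PK$.

IID is closed in this sense. So are pairwise independence with common marginal $P$ and the assumptions about drift and mixing in section 7. Unions and intersections of closed assumptions are closed, so we may be ignorant even of which model of dependence applies.

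Write $F_n$ for the relative frequencies in the first $n$ observations and $\|\cdot\|$ for the maximum norm. The **uniform law of large numbers** holds if
$$\sup_P\ \sup_{\mu\in\mathcal S_P}\ \mathbb E_\mu\|F_n-P\|\to0 .$$
An estimator $\hat P_n$ has a **common rate** if there is a single sequence $\tau_n\to0$ such that
$$\mu\big(\|\hat P_n-P\|>\tau_n\big)\to0\qquad\text{for every }P\text{ and every }\mu\in\mathcal S_P .$$
No uniformity is required in this last limit.

Convergence in a state will mean convergence under every admissible law. The starred mode then has two versions. The *starred* mode proper demands local uniformity across all admissible laws. The *weakly starred* mode demands local uniformity only across IID laws. These modes, and an estimator called the *block median*, are defined in the next section.

> **Theorem 1.** Consider the problem of learning the Markov equivalence class of a causal Bayesian network on a fixed finite set of at least two categorical variables, from nonexperimental data and without assuming Faithfulness. Let the sampling assumption be closed under post-processing. Then:
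>
> 1. No method converges to the truth everywhere.
> 2. The following are equivalent.
>    - (a) The starred mode is achievable.
>    - (b) "Almost everywhere" plus "adherently locally uniform" is achievable.
>    - (c) The uniform law of large numbers holds.
> 3. The following are equivalent.
>    - (a) The weakly starred mode is achievable.
>    - (b) "Almost everywhere" plus "on a maximal domain" is achievable.
>    - (c) Some method converges to the truth in every faithful state.
>    - (d) Some method converges to the truth in at least one strictly positive state of the edgeless graph and in Lebesgue-almost every state of the complete graph.
>    - (e) The block median has a common rate.
>    - (f) Some estimator has a common rate.
> 4. Every method that achieves the weakly starred mode, and hence every method that achieves the starred mode, converges to the truth in all uniquely minimal states, which include the faithful ones. In every nonminimal state, its chance of giving the truth tends to zero under every admissible law. Whenever either mode is achievable, it can be achieved with, and also without, convergence in any given one of the remaining states.

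Under IID the two starred modes coincide and 2(c) holds, so we recover Lin's theorem and its refinement by Lin and Zhang. His style of justification now extends as follows.

> **Premise 1.** If the weakly starred mode is achievable, the best learning methods achieve it.
>
> **Premise 2.** Theorem 1 applies to the problem at hand.
>
> **Conclusion.** If it is *possible* to converge to the truth in every faithful state, then the best methods *must* do so (by parts 3 and 4).

## 5. Definitions

Each variable has finitely many values, and at least two. Let $\mathcal X$ be the set of joint values. On distributions over $\mathcal X$, the maximum norm generates the total variation topology.

A **hypothesis** $H$ is a Markov equivalence class of directed acyclic graphs. Let $\mathcal I(H)$ be the set of conditional independence statements that it entails, and $\mathcal I(P)$ the set of those true of $P$. Put $\mathcal P(H)=\{P:\mathcal I(H)\subseteq\mathcal I(P)\}$. Write $H_0$ for the class of the edgeless graph and $H_1$ for the class of the complete graphs. Thus $\mathcal P(H_0)$ consists of the product distributions, and $\mathcal P(H_1)$ of all distributions. Call $H'$ **simpler** than $H$ if $\mathcal I(H')\supsetneq\mathcal I(H)$. In that case $\mathcal P(H')\subseteq\mathcal P(H)$.

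A **state** is a pair $(H,P)$ with $P\in\mathcal P(H)$; nothing depends on which graph in $H$ is the true one. It is **faithful** if $\mathcal I(H)=\mathcal I(P)$. It is **minimal** if there is no state $(H',P)$ with $H'$ simpler than $H$, and **uniquely minimal** if it is the only minimal state with distribution $P$. A faithful state is uniquely minimal, since its hypothesis is simpler than every other hypothesis compatible with $P$.

I use one known fact: for each $H$, the distributions faithful to $H$ are dense in $\mathcal P(H)$ (Lin and Zhang 2020; Boeken, Forré, and Mooij 2026, theorem 5; cf. Meek 1995). Each conditional independence statement amounts to finitely many polynomial equations. So $\mathcal P(H)$ is closed, the faithful distributions are open in it, and the distributions unfaithful to $H_1$ form a Lebesgue-null set.

A **learning method** $M$ maps finite data sequences to hypotheses. Write $M_n=M(X_1,\dots,X_n)$. It **converges to the truth** in $(H,P)$ if $\mu(M_n=H)\to1$ for every $\mu\in\mathcal S_P$. Such states form its **domain**. The method converges:

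- **almost everywhere** if, for each $H$, the set of $P\in\mathcal P(H)$ with $(H,P)$ outside the domain is nowhere dense in $\mathcal P(H)$;
- on a **maximal domain** if no method's domain properly includes its own;
- with **adherent local uniformity** if, for each $(H,P)$ in the domain, $P$ has an open neighborhood $N$ in $\mathcal P(H)$ such that $\inf_{Q\in N}\inf_{\mu\in\mathcal S_Q}\mu(M_n=H)\to1$.

The **starred mode** is the conjunction of the three. The **weakly starred mode** is the same, except that the last limit is replaced by $\inf_{Q\in N}Q^\infty(M_n=H)\to1$.

It remains to define the estimator. The $L$-th **window** is the set of times $W_L=\{2^L+1,\dots,2^{L+1}\}$. For $0\le i\le L$, cut it into $2^i$ consecutive intervals of equal length, the **blocks of level** $i$. For $L\ge1$, the **random block** $J_L$ is chosen independently of the data: pick a level uniformly from $\{0,\dots,L-1\}$, and then a block of that level uniformly. Let $F_J(x)$ be the relative frequency of $x$ at the times in $J$.

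The **block median** $\tilde P_L(x)$ is the lower median of $F_{J_L}(x)$ over the choice of $J_L$, with the data held fixed. At sample size $n\ge4$ we use $L=\lfloor\log_2n\rfloor-1$. This is a median of means (Nemirovsky and Yudin 1983), taken over many block lengths at once. Its values need not sum to one.

## 6. Proof

Part 1 is immediate. The law $P^\infty$ is admissible in every state with distribution $P$, so *a domain contains at most one state for each distribution*. But a product distribution occurs in states of both $H_0$ and $H_1$.

### 6.1. What can be achieved

The first lemma adapts Lin and Zhang's method of trying simpler hypotheses first. It uses shrinking tolerances in the manner of Cover (1973).

List the hypotheses so that each precedes all those than which it is simpler. Let $f(P)$ be the first $H$ with $P\in\mathcal P(H)$.

**Lemma 1.** Suppose that $\hat P_n$ has common rate $\tau_n$. Let $M$ output the first $H$ such that $\mathcal P(H)$ is within distance $\tau_n$ of $\hat P_n$, or $H_1$ if there is none. Then the domain of $M$ consists of the states $(f(P),P)$. Moreover, $M$ converges in every faithful state, almost everywhere, and on a maximal domain. If $\mu(\|\hat P_n-P\|>\tau_n)\to0$ uniformly over all $P$ and $\mu\in\mathcal S_P$, then $M$ achieves the starred mode. If this holds uniformly over the IID laws, $M$ achieves the weakly starred mode.

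*Proof.* Let $\gamma(P)>0$ be the least distance from $P$ to a set $\mathcal P(H)$ with $H$ earlier than $f(P)$, and let it be $1$ if there is no such $H$. If $\|\hat P_n-P\|\le\tau_n$ and $2\tau_n<\gamma(P)$, the output is $f(P)$. So the domain contains $(f(P),P)$ for every $P$. Since no domain has two states with the same distribution, it contains nothing else and is maximal. If $(H,P)$ is faithful, then $f(P)=H$. The faithful distributions are open and dense in $\mathcal P(H)$, so $M$ converges almost everywhere.

Finally, any $Q\in\mathcal P(f(P))$ with $\|Q-P\|<\gamma(P)/2$ has $f(Q)=f(P)$ and $\gamma(Q)\ge\gamma(P)/2$. Once $4\tau_n<\gamma(P)$, the chance of error at each such $Q$ is at most the chance that $\|\hat P_n-Q\|>\tau_n$. This gives both uniformity claims. QED

Taking $\hat P_n=F_n$ and $\tau_n=(\sup_{P,\mu}\mathbb E_\mu\|F_n-P\|)^{1/2}$, Markov's inequality shows that 2(c) implies 2(a). The lemma also shows that 3(f) implies 3(c).

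For the block median, fix $x\in\mathcal X$ and put
$$Z_L=F_{J_L}(x)-P(x).$$
If the median errs by more than $\varepsilon$, then, given the data, $|Z_L|>\varepsilon$ has chance at least $1/2$. Hence, under any law,
$$\Pr\big(|\tilde P_L(x)-P(x)|>\varepsilon\big)\le2\Pr(|Z_L|>\varepsilon).\tag{1}$$
Under $P^\infty$ we have $\mathbb EZ_L^2\le\frac1{4L}\sum_{i<L}2^{i-L}\le\frac1{4L}$, and therefore
$$\Pr\big(|Z_L|>L^{-1/4}\big)\le\tfrac14L^{-1/2}.\tag{2}$$
If the block median has a common rate, enlarge that rate to at least $L^{-1/4}$. By (1), (2), and lemma 1, condition 3(e) implies 3(a).

### 6.2. Making arbitrary data look IID

For the converses, I show that a persistent error in block frequencies can be post-processed into what looks like IID evidence for a false hypothesis. The first step uses a martingale argument from the theory of selective prediction (Drucker 2013; Qiao and Valiant 2019). It is also akin to the subsequence principle (Aldous 1977).

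Let $L>q\ge1$, and choose random times $T_1<\cdots<T_{2^q}$ in $W_L$ as follows. If $J_L$ has level at most $L-q$, cut it into $2^q$ equal consecutive subblocks and pick one time from each, uniformly and independently. Otherwise take the first $2^q$ times in $W_L$. This choice does not involve the data.

**Lemma 2.** Let $(b_t)_{t\in W_L}$ be any fixed sequence of zeros and ones, with average $\bar b_J$ on a block $J$. Given $J_L=J$, consider the total variation distance between the law of $(b_{T_1},\dots,b_{T_{2^q}})$ and that of $2^q$ IID Bernoulli$(\bar b_J)$ variables. Its expectation over $J_L$ is at most
$$q/L+2^q\sqrt{q/L}.$$

*Proof.* Pick a uniform time in $W_L$, and let $A_i$ be the average of $b$ over the level-$i$ block containing it. Then $A_0,\dots,A_L$ is a martingale in $[0,1]$. Its increments are orthogonal, and their second moments sum to at most $1$. Each increment occurs in at most $q$ of the differences $A_{i+q}-A_i$, so
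$$\sum_{i=0}^{L-q}\mathbb E(A_{i+q}-A_i)^2\le q .$$
Given a block $J$ of level $i\le L-q$, the selected bits are independent, and their means are the subblock averages $\bar b_{J'}$. So the distance in question is at most $\sum_{J'}|\bar b_{J'}-\bar b_J|$. The average of this sum over the blocks of level $i$ is $2^q\,\mathbb E|A_{i+q}-A_i|$. By Cauchy–Schwarz, these levels together contribute at most $2^q\sqrt{q/L}$. The other levels have total chance less than $q/L$. QED

Now fix a method $M$ and a strictly positive product distribution $U$. Let
$$\mathcal D=\Big\{d\in\mathbb R^{\mathcal X}:\ \textstyle\sum_xd(x)=0,\ \|d\|<\min_xU(x)\Big\}.$$
Then $U+zd$ is a strictly positive distribution whenever $d\in\mathcal D$ and $|z|\le1$. Fix a probability measure $\lambda$ on $\mathcal D$. Call $z\in[-1,1]$ **detected** if
$$(U+zd)^\infty(M_n=H_0)\to0\qquad\text{for }\lambda\text{-almost every }d .$$

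Given $P$, a value $x$, and a data stream $(X_t)$, put $B_t=1$ if $X_t=x$ and $B_t=0$ otherwise. Form the **recoded stream** $(Y_t)$ by drawing $d$ from $\lambda$ once, independently of the data, and then drawing each $Y_t$ independently from
$$U+(B_t-P(x))\,d .$$
For fixed $d$, this applies one stochastic matrix to every observation. That matrix carries $P$ to $U$. More generally, it turns a Bernoulli$(P(x)+z)$ bit into a draw from $U+zd$.

**Lemma 3.** Let $C$ be a compact set of detected points, and let $k\ge1$. There is an $L_0$, depending only on $M,U,\lambda,C$, and $k$, with the following property. For every $L\ge L_0$, every $P$ and $x$, and every law whatever of the data, there are fixed times $t_1<\cdots<t_\ell$ in $W_L$, with $\ell\ge k$, such that
$$\Pr\big(M(\sigma,Y_{t_1},\dots,Y_{t_\ell})\ne H_0\text{ for all strings }\sigma\text{ of length}\le k\big)\ \ge\ \Pr(Z_L\in C)-\frac1k .$$

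*Proof.* Let $E_\ell$ be the set of $y\in\mathcal X^\ell$ such that $M(\sigma,y)=H_0$ for some string $\sigma$ of length at most $k$, possibly empty. Define the polynomial
$$g_\ell(z)=\int(U+zd)^\ell(E_\ell)\,\lambda(\mathrm dd),$$
where $Q^\ell$ denotes the $\ell$-fold product of $Q$. For strictly positive $Q$,
$$Q^\ell(E_\ell)\le\sum_{|\sigma|\le k}\frac{Q^\infty(M_{|\sigma|+\ell}=H_0)}{Q^{|\sigma|}(\sigma)} .$$
So bounded convergence gives $g_\ell(z)\to0$ for every $z\in C$.

This convergence need not be uniform. Still, for every measure $\nu$ on $C$ of mass at most one, some $\ell\ge k$ satisfies
$$\int g_\ell\,\mathrm d\nu<\frac1{2k}.\tag{3}$$
These measures form a weakly compact set, and for each $\ell$ inequality (3) defines an open subset of it. Hence there is a $q\ge1$ such that every $\nu$ satisfies (3) for some $\ell$ with $k\le\ell\le2^q$. Choose $L_0>q$ so that the bound of lemma 2 is at most $1/(2k)$ for all $L\ge L_0$.

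Now let $L$, $P$, $x$, and the law of the data be given. Let $\nu$ be the law of $Z_L$ restricted to $C$, and choose $\ell\in[k,2^q]$ satisfying (3). Suppose for a moment that, given the data and $J_L$, the bits $B_{T_1},\dots,B_{T_\ell}$ were IID with mean $F_{J_L}(x)=P(x)+Z_L$. Their recoding would then fall in $E_\ell$ with chance $g_\ell(Z_L)$. Lemma 2, applied to each realization of the data, bounds the average error of this supposition by $1/(2k)$. Thus
$$\Pr\big((Y_{T_1},\dots,Y_{T_\ell})\notin E_\ell\big)\ \ge\ \mathbb E[1-g_\ell(Z_L)]-\frac1{2k}\ \ge\ \nu(C)-\frac1k .$$
The times $T_1,\dots,T_\ell$ are independent of the stream $(Y_t)$. So some fixed choice of times does at least as well as the random choice. QED

The next lemma brings in closure under post-processing.

**Lemma 4.** Suppose that $M$ converges to the truth in $(H_0,U)$, and let $C_1,C_2,\dots$ be compact sets of detected points. Then there is a single sequence $k(L)\to\infty$ such that
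$$\Pr\big(Z_L\in C_{k(L)}\big)\to0$$
for every $P$, every $\mu\in\mathcal S_P$, and every $x$. If the convergence of $M$ in $(H_0,U)$ is uniform over $\mathcal S_U$, this limit is uniform in $P$, $\mu$, and $x$.

*Proof.* Let $L_0(k)$ be given by lemma 3 for $C_k$ and $k$. We may take it strictly increasing in $k$. For $L\ge L_0(1)$, let $k(L)$ be the largest $k$ with $L_0(k)\le L$.

Fix $P$, $\mu\in\mathcal S_P$, and $x$. By Noise and Discarding, every fixed infinite subsequence of $(Y_t)$ has, given $d$, a law in $\mathcal S_U$. By bounded convergence over $d$, the chance that $M$ outputs $H_0$ on such a subsequence tends to one.

Suppose that $\Pr(Z_L\in C_{k(L)})\ge\eta>0$ for infinitely many $L$. Build a subsequence in stages. At each stage choose such an $L$, larger than those already used, for which $k(L)$ exceeds both $2/\eta$ and the number of times selected so far. Append the times that lemma 3 supplies in $W_L$. The observations selected at earlier stages form a string of length at most $k(L)$. So, at the end of every stage, $M$ fails to output $H_0$ with chance at least $\eta/2$. This contradicts the preceding paragraph.

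For the uniform claim, extend the times of lemma 3 to any infinite subsequence and take $\sigma$ empty. This gives
$$\Pr\big(Z_L\in C_{k(L)}\big)\le\frac1{k(L)}+\sup_{\ell\ge k(L)}\ \sup_{\mu'\in\mathcal S_U}\mu'(M_\ell\ne H_0).$$
The right side tends to zero and does not depend on $P$, $\mu$, or $x$. QED

### 6.3. What achievement requires

**Lemma 5.** If some method converges almost everywhere, then $\mathbb E_\mu\|F_{W_L}-P\|\to0$ for every $P$ and $\mu\in\mathcal S_P$. If that method also has adherent local uniformity, the limit is uniform in $P$ and $\mu$.

*Proof.* The method's domain contains a state $(H_0,U)$ with $U$ strictly positive. It also contains $(H_1,Q)$ for all $Q$ in some open dense set $O$ of distributions.

Let $0<|z_0|\le1$. The set $\{U+z_0d:d\in\mathcal D\}$ is open and nonempty, so $U+z_0d\in O$ for some $d$. Let $\lambda$ be the point mass at this $d$. Then all points in some compact neighborhood $C$ of $z_0$ in $[-1,1]$ are detected. Lemma 4, with every $C_k$ equal to $C$, gives $\Pr(Z_L\in C)\to0$.

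For each $\delta>0$, finitely many such neighborhoods cover $\{z:\delta\le|z|\le1\}$. Hence $\Pr(|Z_L|\ge\delta)\to0$, and so $\mathbb E|Z_L|\to0$. Under adherent local uniformity, lemma 4 makes all these limits uniform. Finally, $F_{W_L}(x)-P(x)$ is the conditional mean of $Z_L$ given the data, so $\mathbb E|F_{W_L}(x)-P(x)|\le\mathbb E|Z_L|$. Sum over $x$. QED

*Proof of part 2.* Clearly (a) implies (b), and section 6.1 showed that (c) implies (a). Assume (b). By lemma 5, $v_L=\sup_{P,\mu}\mathbb E_\mu\|F_{W_L}-P\|$ tends to zero. By Discarding, the bound $v_L$ applies to any run of $2^L$ consecutive observations after time $2^L$. Disjoint runs of this kind cover all but at most $2^{L+1}$ of the first $n$ observations. Hence
$$\mathbb E_\mu\|F_n-P\|\le v_L+2^{L+1}/n .$$
Letting $n$ and then $L$ tend to infinity gives (c). QED

*Proof of part 3.* Clearly (a) implies (b), and (e) implies (f). Section 6.1 showed that (e) implies (a) and that (f) implies (c). The facts about faithful distributions in section 5 show that (c) implies (d). Two implications remain.

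*(b) implies (d).* Let $M$ converge almost everywhere and on a maximal domain. Its domain contains a strictly positive state of $H_0$. So it suffices to show that it contains every faithful state $(H_1,Q)$.

Such a $Q$ lies outside each closed set $\mathcal P(H)$ with $H\ne H_1$. Choose $\delta>0$ so that its distance from each exceeds $2\delta$. Let $M'$ output $H_1$ when the last complete window satisfies $\|F_{W_L}-Q\|\le\delta$, and let it follow $M$ otherwise. By lemma 5, $M'$ converges in $(H_1,Q)$, and in every state of a hypothesis other than $H_1$ it agrees with $M$ with chance tending to one. In the states of $H_1$, it is right whenever $M$ is. So its domain includes that of $M$, and maximality puts $(H_1,Q)$ in the domain of $M$.

*(d) implies (e).* Let $(H_0,U)$ be the strictly positive state given by (d), and let $\lambda$ be the uniform distribution on $\mathcal D$. For $z\ne0$, the law of $U+zd$ is absolutely continuous with respect to Lebesgue measure on the simplex. So every $z\ne0$ in $[-1,1]$ is detected. Apply lemma 4 with $C_k=\{z:1/k\le|z|\le1\}$. It yields $\Pr(|Z_L|\ge1/k(L))\to0$ for every admissible law and every $x$. By (1), the block median has common rate $1/k(L)$. QED

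*Proof of part 4.* This part adapts the argument of Lin (2019) and Lin and Zhang (2020). Let $M$ achieve the weakly starred mode.

First, every state $(H,P)$ in its domain is minimal. Otherwise $P\in\mathcal P(H')\subseteq\mathcal P(H)$ for some simpler $H'$. Under IID laws, $M$ converges to $H$ throughout an open neighborhood $N$ of $P$ in $\mathcal P(H)$. So it fails to converge to $H'$ throughout $N\cap\mathcal P(H')$. That set is nonempty and open in $\mathcal P(H')$, contradicting almost everywhere convergence.

Second, every $P$ occurs in some state of the domain. By part 3, some estimator $\hat P_n$ has a common rate $\tau_n$. If $P$ did not occur, we could change $M$ to output $f(P)$ whenever $\|\hat P_n-P\|\le\tau_n$. This secures convergence in $(f(P),P)$. Under a law admissible for any $Q\ne P$, the chance that the change takes effect tends to zero. The domain would therefore grow, contradicting maximality.

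So, for each $P$, the domain contains exactly one state $(H,P)$, and that state is minimal. Every uniquely minimal state is therefore in the domain. In any state outside the domain, $M$ converges to a false hypothesis under every admissible law.

Finally, let $(H,P)$ be any minimal state. In lemma 1, list first the hypotheses simpler than $H$, then $H$, then the rest, with each group in decreasing order of the number of entailed statements. This list meets the lemma's requirement and gives $f(P)=H$. If there is another minimal state with distribution $P$, using it instead excludes $(H,P)$ from the domain. QED

## 7. Closing: Some Sampling Assumptions Classified

Let $\mathcal R$ be any nonempty set of nonincreasing sequences $r(1),r(2),\dots$ in $[0,1]$. Think of its members as the rates of decay that we have not ruled out. Consider four sampling assumptions.

> **Drift$(\mathcal R)$.** The observations are independent. For some $r\in\mathcal R$, the law of each $X_t$ is within total variation distance $r(t)$ of $P$.
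>
> **Mixing$(\mathcal R)$.** Each $X_t$ has law $P$. For some $r\in\mathcal R$ and all $t$ and $j$, we have $|\mu(A\cap B)-\mu(A)\mu(B)|\le r(j)$ whenever $A$ concerns the observations up to $t$ and $B$ those from $t+j$ on.
>
> **Imperfect Correlation.** Each $X_t$ has law $P$. For some unknown $j$ and $\rho\in[0,1)$, and for all $t$, square-integrable functions of the observations up to $t$ and of those from $t+j$ on have absolute correlation at most $\rho$.
>
> **Bursts.** Time is divided into consecutive finite intervals of fixed but unknown lengths. The $j$-th interval is spoiled with chance at most $2/j$. Outside the spoiled intervals, the data agree with some IID sequence from $P$.

> **Theorem 2.** For the learning problem of theorem 1, all four assumptions are closed under post-processing. Moreover:
>
> 1. Under Drift$(\mathcal R)$ or Mixing$(\mathcal R)$, the starred mode is achievable if and only if $\sup_{r\in\mathcal R}r(j)\to0$. The weakly starred mode is achievable if and only if there is a sequence $c(j)\to0$ such that each $r\in\mathcal R$ satisfies $r(j)\le c(j)$ for all but finitely many $j$.
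> 2. Under Imperfect Correlation, the weakly starred mode is achievable and the starred mode is not.
> 3. Under Bursts, the weakly starred mode is achievable, although $F_n$ has no common rate.

*Proof.* Discarding can only lower the index of an observation, the gap between two observations, and the number of an interval. So it preserves all the bounds. Noise does not increase total variation distance. In a covariance between past and future, it replaces each function by its conditional mean given the original data. Conditional means have no greater variance, which handles Imperfect Correlation. For indicators they take values in $[0,1]$ and so are mixtures of indicators, which handles Mixing. For Bursts, apply the same realization of the noise to the data and to the IID sequence.

*Part 1.* Write $\bar r(n)$ for the average of $r(1),\dots,r(n)$. Under either assumption, expanding the square gives
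$$\mathbb E\big(F_n(x)-P(x)\big)^2\le1/n+2\bar r(n).$$
So the first condition yields the uniform law of large numbers. Under the second, we may take $c\ge0$, and each $r$ satisfies $\bar r(n)\le\bar c(n)+O(1/n)$. So $F_n$ has common rate $(\bar c(n)+1/n)^{1/4}$.

For the converses, let $P_\theta$ put mass $1/2+\theta$ on $x$ and $1/2-\theta$ on another joint value. Fix $r\in\mathcal R$ and set $\delta_L=r(2^{L+1})$. Draw $X_1$ from $P_0$, and fill the windows $W_0,W_1,\dots$ independently as follows.

- For Drift, fill $W_L$ with IID draws from $P_{\delta_L/4}$.
- For Mixing, do so with chance $1-\delta_L/2$. Otherwise fill $W_L$ with IID draws from $P_{-(1-\delta_L/2)/2}$.

The first law is clearly admissible for $P_0$. In the second, every marginal is $P_0$. The observations up to $t$ are independent of those from $t+j$ on, unless $t$ and $t+j$ lie in one window $W_L$. In that case they are independent given that window's coin toss, so the covariance of two events is at most $\delta_L/2\le r(j)$ in absolute value. Thus the second law is admissible too.

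In both cases, with chance at least $1/2$, the window is filled from $P_{\delta_L/4}$. Hence $\mathbb E|F_{W_L}(x)-1/2|\ge\delta_L/8$. If the starred mode is achievable, lemma 5 therefore gives $\sup_rr(2^{L+1})\to0$. If the weakly starred mode is achievable, the block median has a common rate $\varepsilon_L$. By (1) and (2), with chance at least $1/2-o(1)$, it estimates $P_0(x)$ to be within $L^{-1/4}$ of $1/2+\delta_L/4$. So each $r$ satisfies $r(2^{L+1})\le4(\varepsilon_L+L^{-1/4})$ for all large $L$. Monotonicity of $r$ completes both converses.

*Part 2.* I use a classical doubling argument (cf. Ibragimov 1975). Let $s(n)$ be the supremum of the standard deviations of the count of $x$ over runs of $n$ consecutive observations. Split a run of length $2n$ into halves, and set aside the first $j$ observations of the second half (all of it, if $n<j$). This gives
$$s(2n)\le\kappa\,(s(n)+j)+j,\qquad\text{where }\kappa=\sqrt{2+2\rho}\in(1,2).$$
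So $s(2^L)=O(\kappa^L)$, and $F_{2^L}(x)$ has standard deviation $O((\kappa/2)^L)=o(1/L)$. The estimator $F_{2^L}$ is unbiased, so it has common rate $1/L$. The uniform law of large numbers fails because, for any $j$, the first $j$ observations may be copies of a single draw.

*Part 3.* Put $m=\lceil\sqrt L\,\rceil$, and consider three events.

- $J_L$ crosses the right boundary of one of the first $m$ intervals. This has chance at most $\frac1L\sum_im2^{-i}\le2m/L$.
- $J_L$ lies within a single interval, which is spoiled. This has chance tending to zero, since the least number of an interval meeting $W_L$ tends to infinity.
- Spoiled intervals numbered above $m$ occupy more than a fraction $L^{-1/4}$ of $J_L$. By Markov's inequality, this has chance at most $2L^{1/4}/m$.

Outside these events, at most a fraction $L^{-1/4}$ of $J_L$ is spoiled. By (2), applied to the underlying IID sequence, and by (1), the block median has common rate $2L^{-1/4}$.

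Now take any $\tau_n\to0$, and let $P$ be uniform. For each $k\ge0$, spoil one of the intervals numbered $2^k,\dots,2^{k+1}-1$, chosen uniformly and independently of the IID sequence, and fill it with $x$. Let these $2^k$ intervals have a common length, and let $n_k$ be the time at which they end. Choose that length so large that they occupy at least half of the first $n_k$ times, that $n_k\ge8^k$, and that $\tau_{n_k}\le2^{-k-3}$. Given the spoiled intervals, $F_{n_k}(x)-P(x)$ has mean at least $2^{-k-2}$ and standard deviation at most $8^{-k/2}$. So it exceeds $\tau_{n_k}$ with chance tending to one. QED

Part 1 separates the three cases of section 2. No sequence tending to zero eventually dominates all nonincreasing sequences that do. So, if we know only that the data are identically distributed and strongly mixing, no method converges in every faithful state. Under Imperfect Correlation, by contrast, the standard practice is justified although no decay of dependence is assumed. Part 3 shows that the block median in theorem 1 cannot be replaced by ordinary frequencies.

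The results have two limits worth stating. First, closure matters for necessity. If the odd-numbered observations are IID and the others arbitrary, we can achieve the starred mode by ignoring the others, although the law of large numbers fails. Stationarity is not preserved by Discarding either. Section 6.1 does not use closure, however, and part 4 uses it only to obtain a common rate. So the positive results persist when further assumptions, such as stationarity, are added.

Second, theorem 1 decides the achievability of eight of Lin's nine modes, since globally uniform convergence implies everywhere convergence. The remaining one is the weakest: bare almost everywhere convergence in the topological sense. A common rate suffices for it, and by lemma 5 it requires a consistent estimator. I have not determined its exact condition.
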